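\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{A Short Proof of the Sub-Sampling Bound\\ for Fair Model-Based Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fair model-based clustering fits a Gaussian mixture whose clusters receive similar shares of each sensitive group.
On large datasets, fairness is measured on a random sub-sample.
The main guarantee of \citet{park2026} bounds the resulting error by a multiple of $\sqrt{d/n'}$, uniformly over the mixture parameters, where $d$ is the dimension of the data and $n'$ is the size of the smaller sampled group.
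Its proof combines Rademacher complexity, covering numbers and Dudley's entropy integral.
In this paper, we give an elementary proof.
We express the assignment map through its value at the origin, and then replace the sampled points, one at a time, by linear functions of the parameter.
What remains is the variance of a sum of independent vectors.
The only result quoted is the bounded differences inequality.
The proof covers full covariance matrices and gives a constant that does not depend on $d$.
\end{abstract}

\section{Introduction}

Clusters are often used to make decisions about people, and so their demographic composition matters.
Fair clustering \citep{chierichetti2017} asks that no sensitive group be over-represented in any cluster.
\citet{park2026} introduced Fair Model-based Clustering (FMC), which maximizes the likelihood of a finite mixture under a constraint on a fairness measure called the Gap.

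FMC scales to large datasets because the Gap can be computed on a sub-sample.
Since the parameter is then fitted on that same sub-sample, the two Gaps must be close for all parameters at once.
Proposition~1 of \citet{park2026} states such a uniform bound, and both their mini-batch and sub-sample algorithms rest on it.

Our purpose is to prove this proposition in full by elementary means.
The contributions are the following.
\begin{itemize}
    \item We parameterize the assignment map so that the covariance determinants disappear. The dimension then enters only through $\|\Sigma^{-1}\|_F\le\sqrt d\,\|\Sigma^{-1}\|_{\mathrm{op}}$.
    \item We bound the expected error with one short replacement lemma, proved from scratch. No covering numbers, chaining, matrix derivatives or separate symmetrization step are needed.
    \item We obtain the proposition under its original assumptions, with a dimension-free constant and a smaller confidence term.
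\end{itemize}

\section{Review of Existing Proof Techniques}

Two lines of argument are relevant.

(1) \emph{Chaining.}
The proof of \citet{park2026} is the only earlier proof of the proposition that we know of.
It differentiates the assignment map in the weights, means and covariances, and covers the parameter set by small balls.
It then applies Dudley's theorem and a Rademacher generalization bound, which itself rests on symmetrization and bounded differences.
The covering estimate used there is the one for a ball in $\R^d$.
However, a mixture of $K$ Gaussians has $K-1+Kd+Kd(d+1)/2$ free parameters, and with this count the argument gives a constant that grows with $d$.

(2) \emph{Contraction.}
After symmetrization, a Lipschitz function can be removed from a Rademacher average by the contraction principle \citep{ledoux1991}.
\citet{maurer2016} proved a vector version, by combining the term-by-term induction of \citet{meir2003} with Khintchine's inequality.
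\citet{yan2017} applied it to the assignment map of a Gaussian mixture with known weights and identity covariances.
When the covariances are free, the log-densities contain $-\frac12\log\det\Sigma_k$, which ranges over an interval of length proportional to $d$.
Applying contraction directly to the log-densities therefore gives $d/\sqrt{n'}$ in place of $\sqrt{d/n'}$.

Our proof is closest to the second line and borrows its induction.
\citet{maurer2019} already merged symmetrization into such an induction, using Gaussian multipliers and Slepian's lemma to treat nonlinear statistics.
We also borrow the resampling identity of algorithmic stability \citep{bousquet2002} and the usual Cauchy--Schwarz bound for linear classes \citep{bartlett2002}.
Up to a constant factor, the comparison that our induction produces also follows from symmetrization and Maurer's theorem, so we do not claim it as a new inequality.
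What we add is a direct proof of the induction step that needs neither, and a parameterization that yields the rate $\sqrt{d/n'}$.

\section{Gaussian Mixture Models}

Let $\D=\{x_1,\dots,x_N\}$ be a dataset in $\R^d$, divided by a binary sensitive attribute into nonempty groups $\D^{(1)}$ and $\D^{(2)}$ of sizes $N_1$ and $N_2$.
Points are always counted with multiplicity, and $x_{\max}=\max_{x\in\D}\|x\|_2$.
We write $[K]=\{1,\dots,K\}$, and $\mathcal S^K$ for the probability simplex in $\R^K$.

A Gaussian mixture has parameter $\Theta=(\boldsymbol\pi,(\theta_1,\dots,\theta_K))$, where $\boldsymbol\pi\in\mathcal S^K$ and $\theta_k=(\mu_k,\Sigma_k)$.
Its $k$th component has the Gaussian density $f(\cdot;\theta_k)$ with mean $\mu_k$ and covariance $\Sigma_k$.
For $\xi,\zeta,\nu>0$, the set $\Phi_{\xi,\zeta,\nu}$ consists of those $\Theta$ such that, for all $k\in[K]$,
\[
    \xi<\pi_k<1-\xi,\qquad \|\mu_k\|_2\le\nu,\qquad
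    \zeta<\lambda_{\min}(\Sigma_k)\le\lambda_{\max}(\Sigma_k)<1/\zeta .
\]
We assume that this set is nonempty, which forces $K<1/\xi$.

\subsection{Assignment Map Normalized at the Origin}

The soft assignment of a point $x$ to cluster $k$ is
\[
    \psi_k(x;\Theta)=\frac{\pi_kf(x;\theta_k)}{\sum_{l=1}^K\pi_lf(x;\theta_l)} .
\]
Define
\begin{equation}\label{eq:param}
    w_k=\psi_k(0;\Theta),\qquad A_k=\Sigma_k^{-1},\qquad b_k=A_k\mu_k,\qquad
    q_k(x)=b_k^\top x-\tfrac12x^\top A_kx .
\end{equation}
Then $f(x;\theta_k)=f(0;\theta_k)e^{q_k(x)}$, and $w_k$ is proportional to $\pi_kf(0;\theta_k)$. Hence
\begin{equation}\label{eq:origin}
    \psi_k(x;\Theta)=\frac{w_ke^{q_k(x)}}{\sum_{l=1}^Kw_le^{q_l(x)}} .
\end{equation}
The determinants have been absorbed into $w$, which lies in $\mathcal S^K$ whatever the dimension.
For $\Theta\in\Phi_{\xi,\zeta,\nu}$ we have $\|A_k\|_{\mathrm{op}}\le1/\zeta$, and so, for all $x\in\D$,
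\begin{equation}\label{eq:bounds}
    \|b_k\|_2\le\frac\nu\zeta,\qquad \|A_k\|_F\le\frac{\sqrt d}{\zeta},\qquad
    |q_k(x)|\le B:=\frac{\nu x_{\max}+x_{\max}^2/2}{\zeta}.
\end{equation}

\section{Fairness on a Sub-Sample}

\subsection{The Gap}

Following \citet{park2026}, we measure unfairness by
\[
    \Delta(\Theta)=\max_{k\in[K]}\Bigg|\frac1{N_1}\sum_{x\in\D^{(1)}}\psi_k(x;\Theta)-\frac1{N_2}\sum_{x\in\D^{(2)}}\psi_k(x;\Theta)\Bigg| .
\]
Let $\D_n$ consist of $n$ points drawn uniformly from $\D$ with replacement.
Let $n_s$ be the number of draws from group $s$, and put $n'=\min\{n_1,n_2\}$.
The sub-sampled Gap $\Delta(\Theta;\D_n)$ is given by the same formula, with the averages taken over the two sampled groups.
If $n'=0$, it is undefined and the bound below is read as vacuous.

\subsection{Uniform Bound for the Sub-Sampled $\Delta$}

\begin{proposition}\label{prop:main}
There is a constant $C=C(\xi,\zeta,\nu,x_{\max})$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
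\[
    \sup_{\Theta\in\Phi_{\xi,\zeta,\nu}}|\Delta(\Theta)-\Delta(\Theta;\D_n)|
    \le4C\sqrt{\frac d{n'}}+\sqrt{\frac{\log(1/\delta)}{n'}} .
\]
\end{proposition}

Proposition~1 of \citet{park2026} is the same statement with the larger last term $8\sqrt{2\log(8/\delta)/n'}$, so it follows at once.

The complete proof is in Appendix~\ref{app:proof}, and its idea is as follows.
By \eqref{eq:origin}, the assignment map is a fixed smooth function of a few quantities that are linear in $(w,b,A)$.
The replacement lemma discards the smooth function and leaves an inner product of two vectors.
One is the parameter, whose length is $O(\sqrt d)$ by \eqref{eq:bounds}.
The other is a sum of independent centered vectors, whose expected length is $O(1/\sqrt{n'})$.

\section{Discussion}

We have derived the sub-sampling guarantee of FMC from the identity \eqref{eq:origin}, one replacement lemma and the bounded differences inequality.
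The proof also shows which assumptions matter.
The upper bound on the eigenvalues of $\Sigma_k$ is never used, and the bounds on $\boldsymbol\pi$ serve only to bound $K$.

For brevity, the main proof obtains one Lipschitz constant by compactness, and the resulting $C$ can be exponential in $B$.
The proposition does not restrict this dependence.
Appendix~\ref{app:constant} shows that a small change makes $C$ explicit and polynomial.

\appendix
\bigskip
\begin{center}
    \textbf{\Large Appendix}
\end{center}

\section{Proof of Proposition~\ref{prop:main}}\label{app:proof}

All random variables below take finitely many values, so no question of measurability arises.

\subsection{Auxiliary Lemmas}

The first lemma is standard. It is used only to pass from an expectation to a probability.

\begin{lemma}[Bounded differences; \citealp{mcdiarmid1989}]\label{lem:bd}
Let $Z$ be a real function of independent random variables $X_1,\dots,X_n$ that changes by at most $c_i$ when only $X_i$ is changed.
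Then, for $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
    Z\le\E Z+\sqrt{\tfrac12\log(1/\delta)\textstyle\sum_ic_i^2}.
\]
\end{lemma}

The second lemma replaces one centered random term by a linear one.

\begin{lemma}[Replacement]\label{lem:replace}
Let $T$ be a nonempty bounded subset of a Euclidean space, and let $X$ be a random variable with finitely many values.
For each value $x$, let $h(\cdot,x):T\to\R$ be a function and $M_x$ a matrix with $m$ rows such that
\[
    |h(u,x)-h(u',x)|\le\|M_x(u-u')\|_\infty\qquad\text{for all }u,u'\in T.
\]
Let $\bar h(u)=\E h(u,X)$, and let $\sigma$ be uniform on $\{-1,1\}^m$ and independent of $X$.
Then, for every bounded $g:T\to\R$,
\[
    \E\sup_{u\in T}\big\{g(u)+h(u,X)-\bar h(u)\big\}
    \le\E\sup_{u\in T}\big\{g(u)+2\langle\sigma,M_Xu\rangle\big\}.
\]
\end{lemma}

\begin{proof}
Let $U$ be any $T$-valued function of $X$, and let $U'$ be a copy of $U$ independent of $(X,\sigma)$.
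Then $\E\bar h(U)=\E\bar h(U')=\E h(U',X)$, so
\begin{equation}\label{eq:left}
    \E\big[g(U)+h(U,X)-\bar h(U)\big]\le\E g(U)+\E\|M_X(U-U')\|_\infty .
\end{equation}
On the right side of the lemma, keep only the two candidates $U$ and $U'$.
Using $\max\{s,t\}=\frac{s+t}2+\frac{|s-t|}2$, $\E g(U')=\E g(U)$ and $\E\sigma=0$, we get
\begin{align}
    \E\sup_{u\in T}\big\{g(u)+2\langle\sigma,M_Xu\rangle\big\}
    &\ge\E g(U)+\E\Big|\tfrac{g(U)-g(U')}2+\langle\sigma,M_X(U-U')\rangle\Big|\notag\\
    &\ge\E g(U)+\E\|M_X(U-U')\|_\infty .\label{eq:right}
\end{align}
For the last step, condition on $(X,U')$ and note that
$\E|c+\langle\sigma,z\rangle|\ge|\E[\sigma_j(c+\langle\sigma,z\rangle)]|=|z_j|$
for all $c\in\R$, $z\in\R^m$ and $j\in[m]$.
Combining \eqref{eq:left} with \eqref{eq:right} and taking the supremum over all functions $U$ of $X$ proves the lemma.
\end{proof}

\subsection{Main Proof}

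\begin{proof}[Proof of Proposition~\ref{prop:main}]
\textbf{[Step 1: Parameterization]}
The function
\[
    H(a,w,q)=\frac{\sum_{l=1}^Ka_lw_le^{q_l}}{\sum_{l=1}^Kw_le^{q_l}}
\]
is smooth on a neighborhood of the compact convex set $[-1,1]^K\times\mathcal S^K\times[-B,B]^K$, because its denominator is at least $e^{-B}$ on that set.
It is therefore $L$-Lipschitz there with respect to $\|\cdot\|_\infty$, where $L$ depends only on $K$ and $B$.

Let $T$ be the set of vectors $u=(a,w,(b_l,A_l)_{l\in[K]})\in\R^{K(2+d+d^2)}$, where $a$ is plus or minus a standard basis vector of $\R^K$ and the other entries come from some $\Theta\in\Phi_{\xi,\zeta,\nu}$ by \eqref{eq:param}.
For $x\in\D$, define the linear map $M_x$ into $\R^{3K}$ and the function $h$ by
\[
    M_xu=\Big(a,\ w,\ \big(b_l^\top x-\tfrac12x^\top A_lx\big)_{l\in[K]}\Big),\qquad h(u,x)=H(M_xu).
\]
By \eqref{eq:origin}, the functions $h(u,\cdot)$ with $u\in T$ are exactly the functions $\pm\psi_k(\cdot;\Theta)$.
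By \eqref{eq:bounds}, for all $u,u'\in T$ and $x\in\D$,
\begin{equation}\label{eq:three}
    |h(u,x)-h(u',x)|\le L\|M_x(u-u')\|_\infty,\qquad \|u\|_2\le\rho\sqrt d,\qquad\|M_x\|_F\le\kappa,
\end{equation}
where $\rho^2=2+K(1+\nu^2)/\zeta^2$ and $\kappa^2=K(2+x_{\max}^2+x_{\max}^4/4)$.

\medskip
\textbf{[Step 2: Reduction to an expectation]}
Condition on the sensitive attributes of the $n$ draws, and suppose that $n'\ge1$.
The sampled points $X_1,\dots,X_n$ are then independent, and each is uniform on its own group.
Put $\alpha_i=1/n_1$ if draw $i$ is from group 1, and $\alpha_i=-1/n_2$ otherwise.
Then $\sum_i\alpha_i^2=1/n_1+1/n_2\le2/n'$, and
\[
    \Delta(\Theta;\D_n)=\max_k\Big|\sum_i\alpha_i\psi_k(X_i;\Theta)\Big|,\qquad
    \Delta(\Theta)=\max_k\Big|\sum_i\alpha_i\E\psi_k(X_i;\Theta)\Big| .
\]
By the triangle inequality for the maximum norm,
\[
    \sup_{\Theta\in\Phi_{\xi,\zeta,\nu}}|\Delta(\Theta)-\Delta(\Theta;\D_n)|
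    \le Z:=\sup_{u\in T}\sum_{i=1}^n\alpha_i\big(h(u,X_i)-\E h(u,X_i)\big).
\]
Each $h(u,\cdot)$ takes its values in $[0,1]$ or in $[-1,0]$, so changing $X_i$ changes $Z$ by at most $|\alpha_i|$.
By Lemma~\ref{lem:bd}, with probability at least $1-\delta$,
\begin{equation}\label{eq:conc}
    Z\le\E Z+\sqrt{\log(1/\delta)/n'} .
\end{equation}

\medskip
\textbf{[Step 3: Replacement]}
Let $\sigma^{(1)},\dots,\sigma^{(n)}$ be uniform on $\{-1,1\}^{3K}$, independent of each other and of the sample, and put $Y_i=2L\alpha_iM_{X_i}^\top\sigma^{(i)}$.
These vectors are independent and centered, and
$\E\|Y_i\|_2^2=4L^2\alpha_i^2\,\E\|M_{X_i}\|_F^2\le4L^2\kappa^2\alpha_i^2$.

For $i=1,\dots,n$ in turn, replace the $i$th summand in $Z$ by $\langle u,Y_i\rangle$.
No replacement decreases the expected supremum.
Indeed, condition on $(X_j,\sigma^{(j)})_{j\ne i}$ and apply Lemma~\ref{lem:replace} to the function $\alpha_ih$ and the matrices $L\alpha_iM_x$, with $g$ the sum of the other $n-1$ current terms.
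After all $n$ replacements, the Cauchy--Schwarz inequality and \eqref{eq:three} give
\[
    \E Z\le\E\sup_{u\in T}\Big\langle u,\sum_iY_i\Big\rangle
    \le\rho\sqrt d\,\Big(\sum_i\E\|Y_i\|_2^2\Big)^{1/2}
    \le2\sqrt2\,L\rho\kappa\sqrt{\frac d{n'}} .
\]
Let $C$ be the largest value of $L\rho\kappa$ over the positive integers $K<1/\xi$; it depends only on $\xi,\zeta,\nu$ and $x_{\max}$.
Together with \eqref{eq:conc}, this proves the bound conditionally on the sensitive attributes.
Averaging over them completes the proof.
\end{proof}

\section{Size of the Constant}\label{app:constant}

The following remark is not needed for Proposition~\ref{prop:main}.

\begin{remark}
The constant $C$ can be bounded by a polynomial in $1/\xi$, $1/\zeta$, $\nu$ and $x_{\max}$.
Let $p=\lceil2B\rceil+1$.
In Step~1, take $w\in\mathcal S^K$ with $w_l$ proportional to $\psi_l(0;\Theta)^{1/p}$, and use
\[
    H(a,w,q)=\sum_la_lr_l,\qquad r_l=\frac{w_l^pe^{q_l}}{\sum_jw_j^pe^{q_j}} .
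\]
The functions $h(u,\cdot)$ and the constants $\rho$ and $\kappa$ are unchanged.
Since $\max_jw_j\ge1/K$, we have $r_l\le(Kw_l)^pe^{2B}$, and hence $r_l\le r_l^{1/p}\le eKw_l$.
The partial derivatives of $H$ in $a_l$, $q_l$ and $w_l$ are $r_l$, $r_l(a_l-H)$ and $p\,r_l(a_l-H)/w_l$, where the last extends continuously to $w_l=0$.
Their absolute values sum to at most $3+2epK^2$.
Thus the proof goes through with $L=3+2epK^2$.
\end{remark}

\end{document}
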